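# The renormalized random link model at finite $N$: exact solution of the relaxed problem, and large deviations of the optimal tour

Claude

*Autonomous unpublished manuscript*

## Abstract

The renormalized random link model is the infinite dimensional limit of the random link traveling salesman problem (TSP). Its link lengths have a density growing as $e^x$. We ask whether it can be solved for a finite number $N$ of cities. For the linear programming relaxation with prescribed degrees, on a complete graph with Poisson parallel links and loops, we show that it can. After a random rounding that preserves the total length, the optimum is exactly a uniform random pairing, and the joint Laplace transform of all its link lengths is a ratio of products of gamma functions. An analogous law holds without rounding on complete bipartite graphs, and gives the full distribution of the random assignment problem with Gumbel weights. For the TSP itself, with lengths that are logarithms of exponential variables, we deduce the mean optimal length to within $O(\ln^2N)$ and a large deviation principle with an explicit rate function.

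## 1. Introduction

In the random link TSP, the lengths between $N$ cities are independent random variables. Their density near zero is proportional to $l^{d-1}$, in imitation of $d$-dimensional space. The cavity method predicts the optimal tour length as $N\to\infty$ (Krauth & Mézard 1989), and Wästlund (2009) justified the prediction for each fixed $d\ge1$.

To study large $d$, Cerf et al. (1997) centered and rescaled the lengths. This gives a *renormalized model* with no parameter $d$, in which lengths have density $\rho(x)=N^{-1}e^{x-\gamma}$, cut off at large $x$. Here $\gamma$ is Euler's constant. Percus (1997, Chapter III; see also Percus & Martin 1999) simulated this model for $12\le N\le100$. He extrapolated the optimal length per city to $0.7300\pm0.0010$, against the cavity value
$$\mu_0=2-\gamma-\ln2=0.7296\ldots$$
In that work the model serves to check one coefficient of a $1/d$ expansion. The $N=\infty$ equations are known to simplify at $d=\infty$, for matching as well (Parisi & Ratiéville 2001). It does not seem to have been asked whether the model is solvable *before* $N$ is sent to infinity.

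The finite $N$ solutions that we know for such problems all concern $d=1$. The formula of Parisi (1998) for the mean optimal assignment was proved by Linusson & Wästlund (2004) and by Nair, Prabhakar & Sharma (2005). Wästlund (2010) found the exact mean of degree-constrained linear programs on the complete graph, including a relaxation of the TSP. More recently, Wästlund (2026) gave a recursion for the moment generating function of the bipartite matching cost. Large deviations for matching have been studied nonrigorously by Malatesta, Parisi & Sicuro (2019).

We show that $d=\infty$ is a second solvable case, where even the joint law of the individual links has a closed form. For example, let $L$ be the optimum of the degree-two relaxation defined in Section 2, with lengths shifted so that their intensity is $e^x$. Then for all $N\geq1$ and $s>-1$,
$$\langle e^{sL}\rangle=\frac{\Gamma(2+2s)^N\,\Gamma(N+\frac12)}{2^{Ns}\,\Gamma(N+Ns+\frac12)},\tag{1}$$
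where brackets denote the ensemble average. The bipartite version gives a counterpart of Parisi's formula: the maximum assignment in an $N\times N$ matrix of independent standard Gumbel variables has mean
$$N\Big(\gamma+\frac12+\frac13+\cdots+\frac1N\Big).\tag{2}$$
For true tours our results are asymptotic. With a smooth cutoff on $\rho$, we prove that the optimal tour length has the same exponential moments as $L$, up to factors $e^{o(N)}$.

Our starting point is to condition on an optimal basis, as in Dyer, Frieze & McDiarmid (1986), and to use the dual potentials as integration variables. Mordant (2026) made such a change of variables for bipartite assignment at $d=1$, obtaining a sum over trees that he analyzed asymptotically. Two further facts let us evaluate our sum exactly. First, the intensity $e^x$ factorizes when $x$ is a sum of two potentials. Second, the odd cycles of a fractional solution can be exchanged for even cycles of equal total weight, after which the sum runs over all maps of the cities into themselves.

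Section 2 sets up the relaxation. Sections 3 and 4 solve the symmetric and bipartite cases, and Section 5 treats tours.

## 2. Preliminaries

Let $V=\{1,\dots,N\}$. Between each pair of distinct cities place infinitely many links, whose lengths form a Poisson process on $\mathbb R$ of intensity $e^x\,dx$. At each city place loops, with intensity $\frac12e^x\,dx$. All these processes are independent. The use of parallel links and loops follows Wästlund (2010).

The shortest link between $i\ne j$ has length $x_{ij}=\ln E_{ij}$, with $E_{ij}$ exponential of mean 1. Thus $x_{ij}+\gamma+\ln N$ has density $\rho(x)e^{-\rho(x)}$. Up to a shift, this is the renormalized model with a smooth cutoff.

For a link $e$ with ends $i,j$, let $x_e$ be its length and put $\chi_e=\delta_i+\delta_j\in\mathbb R^N$, where the $\delta_i$ are the unit vectors. Fix integer degrees $b_v\ge1$ with even sum $2M$. The *relaxed problem* is
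$$L=\min\Big\{\sum_e n_ex_e\ :\ 0\le n_e\le1,\ \ \sum_e n_e\chi_e=b\Big\},\tag{3}$$
the minimum being over finitely supported $n$. When $b\equiv2$, every tour is feasible.

A *basis* is a set $B$ of $N$ links whose vectors $\chi_e$ are linearly independent. Equivalently, each component of the graph $(V,B)$ contains exactly one cycle, and this cycle is odd (a loop has length one). The determinant of these vectors is $\pm2^{c(B)}$, where $c$ counts cycles. A basis determines *potentials* $u=u(B)\in\mathbb R^N$ through the equations $\chi_e\cdot u=x_e$, $e\in B$.

Consider any multigraph on $V$ with exactly one cycle in each component. The *route* of a city $v$ goes from $v$ to the cycle of its component, and then once around that cycle. Number the links of the route $0,1,2,\dots$ On an odd cycle, the parities of these numbers do not depend on the direction of travel. If $e$ is not on an even cycle, take the smallest city whose route contains $e$. The *color* of $e$ is the parity, 0 or 1, of its number on that route.

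The following lemma combines half-integrality (Balinski 1965) with the perturbation method of Charnes (1952).

**Lemma 1.** *Almost surely there is exactly one pair $(B,H)$, with $B$ a basis and $H$ a possibly empty union of cycles of $B$, for which the vector*
$$n_e=\begin{cases}\frac12,&e\in H,\\ \text{the color of }e,&e\in B\setminus H,\\ \mathbf 1\{x_e<\chi_e\cdot u(B)\},&e\notin B\end{cases}\tag{4}$$
*satisfies $\sum_e n_e\chi_e=b$. This vector is the unique solution of (3), and with $u=u(B)$,*
$$L=b\cdot u-\sum_e(\chi_e\cdot u-x_e)_+ .\tag{5}$$

*Proof.* Almost surely, no basis $B$ has a link $e\notin B$ with $x_e=\chi_e\cdot u(B)$. In particular, distinct bases have distinct potentials. Put $b^\varepsilon_v=b_v+\varepsilon^v$ and
$$D_\varepsilon(u)=b^\varepsilon\cdot u-\sum_e(\chi_e\cdot u-x_e)_+ .$$
This function is concave and locally piecewise linear. Keeping only the loops in the sum shows that it tends to $-\infty$ as $|u|\to\infty$, uniformly for $0\le\varepsilon\le1$. Its maximizers therefore lie in a fixed bounded set. An extreme maximizer has the form $u(B)$, and only finitely many bases have their potentials in that set.

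Given $B$, define $n^\varepsilon$ off $B$ by the last line of (4), and on $B$ by solving $\sum n_e^\varepsilon\chi_e=b^\varepsilon$. The supergradients of $D_\varepsilon$ at $u(B)$ are the vectors $\sum_{e\in B}(n^\varepsilon_e-\theta_e)\chi_e$ with $\theta\in[0,1]^B$. So $u(B)$ is a maximizer if and only if $0\le n^\varepsilon_e\le1$ on $B$. It is the only maximizer if these inequalities are strict.

For $e\in B$, $n^\varepsilon_e$ is a nonconstant polynomial in $\varepsilon$. Hence exactly one basis satisfies
$$0<n^\varepsilon_e<1\quad\text{for all }e\in B\text{ and all small }\varepsilon>0.\tag{6}$$

To interpret (6), expand $\delta_v$ in the basis. The link numbered $k$ on the route of $v$ has coefficient $(-1)^k$ before the cycle, and $(-1)^k/2$ on the cycle. All other coefficients vanish. Consequently $n^0$ is an integer off the cycles, and on each cycle it is either always an integer or always half an odd integer. Moreover, for small $\varepsilon$, the difference $n_e^\varepsilon-n^0_e$ is positive for color 0 and negative for color 1. Thus (6) holds exactly when $n^0$ has the form (4).

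Finally, for any feasible $n'$,
$$\sum_e(n'_e-n_e)x_e=\sum_e(n'_e-n_e)(x_e-\chi_e\cdot u).$$
Every term on the right is nonnegative. If all vanish, then $n'=n$ off $B$, and so also on $B$ by linear independence. Equation (5) follows from (4). ∎

## 3. Exact solution: symmetric case

Call a link *full* if $n_e=1$, and let $Q$ be the set of cities on $H$. Counting degrees shows that $|Q|$ is even. Since the cycles of $H$ are odd, $c(H)$ is even too.

We round the solution as follows. Choose one city uniformly from each cycle of $H$, and match the other cities of that cycle along alternate links of the cycle. Then pair the chosen cities uniformly at random by *virtual* links, giving a virtual link $ij$ the length $u_i+u_j$. This produces a perfect matching of $Q$, of length
$$\sum_{v\in Q}u_v=\tfrac12\sum_{e\in H}x_e .$$
The matching and the full links together form the *rounded optimum*. It has $M$ links, degrees $b$, and total length exactly $L$. Only $c(H)/2$ of its links are virtual.

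Give city $v$ a set of $b_v$ labeled *stubs*, and assign them uniformly at random to the link ends at $v$. The rounded optimum then defines a pairing $\omega$ of the $2M$ stubs, and a length $x_e$ for each pair $e\in\omega$. Put
$$g(T)=2^T\,\Gamma(T+\tfrac12)/\sqrt\pi ,$$
so that $g(M)=(2M-1)!!$ is the number of pairings.

**Theorem 1.** *For every $N\geq1$ and all positive integer degrees with even sum, the pairing $\omega$ is uniformly distributed. Given $\omega$, take any numbers $t_e>0$, $e\in\omega$, and set $T=\sum_e t_e$ and $t_v=\sum_e t_e\chi_e(v)$. Then*
$$\Big\langle\prod_{e\in\omega}e^{(t_e-1)x_e}\ \Big|\ \omega\Big\rangle=\frac{g(M)}{g(T)}\ \prod_{e\in\omega}\frac1{t_e}\ \prod_{v\in V}\frac{\Gamma(1+t_v)}{b_v!}.\tag{7}$$

The rounded optimum is therefore the configuration model of Bollobás (1980). Comparing transforms also gives, conditionally on $\omega$,
$$\big(W e^{x_e}\big)_{e\in\omega}\ \overset{\text{law}}{=}\ \big(U_e\,G_i\,G_j\big)_{e=ij\in\omega}.$$
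On the left, $W$ is an independent chi-square variable with $2M+1$ degrees of freedom. On the right all variables are independent, $U_e$ is uniform on $(0,1)$, and $G_v$ is gamma of shape $b_v+1$. Apart from one common factor, the links are correlated only through a single variable at each city.

*Proof.* Write $a_v=e^{u_v}$, $A=\sum_va_v$, and $a_e=a_ia_j$ for a link $e$ with ends $i,j$. Fix a pairing $\omega$, and let $\mathbf 1_\omega$ indicate that it occurs. We study
$$\Phi=\Big\langle\mathbf 1_\omega\prod_{e\in\omega}e^{(t_e-1)x_e}\prod_va_v^{q_v}\Big\rangle,\qquad q_v\ge0 .$$
The theorem needs only $q=0$; other values will be useful in Section 5.

**(a) Integration over the potentials.** The *shape* of an outcome with pairing $\omega$ consists of:

- the set $Q$ and the graph $H$;
- the subset $\omega_1\subset\omega$ produced by the rounding, which is a perfect matching of $Q$;
- the subset $B_1\subset\omega\setminus\omega_1$ of full links belonging to the basis;
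- the graph $B_0$ of basis links with $n_e=0$.

Such data are *admissible* if $H$ covers $Q$ by disjoint odd cycles, $B=H\cup B_0\cup B_1$ is the graph of a basis, and the links of $B_0$ and $B_1$ have colors 0 and 1 respectively.

Take an admissible shape, and choose distinct Poisson links to represent the elements of $H$, $B_0$ and $\omega\setminus\omega_1$. Putting weight $\frac12$ on $H$ and 1 on $\omega\setminus\omega_1$ satisfies the degree constraints. By Lemma 1, these choices describe the optimal basis and solution exactly when
$$\{e:\ x_e<\chi_e\cdot u\}=\omega\setminus(\omega_1\cup B_1).$$

We sum over the choices with the multivariate Mecke equation (Last & Penrose 2017, Theorem 4.4). It turns the expected sum over tuples of distinct Poisson points into an integral against their intensities, the remaining points forming an independent copy of the process. The factors are as follows.

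1. Passing from the lengths on $B$ to $u$ gives the Jacobian $2^{c(B)}$.
2. Each link of $H\cup B_0$ gives its intensity $a_e$, halved for a loop.
3. Each pair in $B_1$ gives $a_e^{t_e}$. Each pair in $\omega\setminus(\omega_1\cup B_1)$ gives $\int_{-\infty}^{\ln a_e}e^{t_ex}dx=a_e^{t_e}/t_e$. Here a loop can be attached to its two stubs in two ways, which cancels the $\frac12$ in its intensity.
4. Each pair in $\omega_1$ gives $a_e^{t_e-1}$.
5. No remaining link has $x_e<\chi_e\cdot u$. This has probability $\exp(-\sum_{i<j}a_ia_j-\frac12\sum_ia_i^2)=e^{-A^2/2}$.
6. The rounding and the assignment of stubs give $\Pr(\omega_1|H)/\prod_vb_v!$. Here $\Pr(\omega_1|H)$ is the probability that rounding $H$ matches $Q$ as $\omega_1$ does.

Now $\prod_Ha_e=\prod_Qa_v^2$ and $\prod_{\omega_1}a_e=\prod_Qa_v$. Writing $\ell$ for the number of loops, we obtain
$$\Phi=\frac1{\prod_vb_v!\,\prod_et_e}\int_{\mathbb R^N}e^{-A^2/2}\,R(a)\prod_va_v^{t_v+q_v}\,du,\tag{8}$$
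where
$$R(a)=\sum_{\text{admissible shapes}}\Pr(\omega_1|H)\;2^{c(B)-\ell(H)-\ell(B_0)}\prod_{v\in Q}a_v\prod_{e\in B_0}a_e\prod_{e\in\omega_1\cup B_1}t_e.\tag{9}$$

**(b) Exchanging odd cycles for even cycles.** The graph $B_0\cup B_1$ consists of trees, each containing one city of $Q$, and of components that have one odd cycle and avoid $Q$. Its colors depend on $Q$ but not on $H$. With the rest of the shape fixed, we may therefore sum freely over $H$. This gives the factor
$$\sum_H\Pr(\omega_1|H)\,2^{c(H)-\ell(H)}.\tag{10}$$

Let $k=|Q|$. By symmetry, (10) is the same for all $(k-1)!!$ perfect matchings of $Q$. Its sum over these matchings counts the permutations of $Q$ with only odd cycles, because each cycle other than a loop has two orientations. Such permutations have exponential generating function
$$\exp\Big(\sum_{j\text{ odd}}\frac{y^j}{j}\Big)=\Big(\frac{1+y}{1-y}\Big)^{1/2}=\frac{1+y}{\sqrt{1-y^2}} .$$
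For even $k$ their number is $k!\binom{k}{k/2}2^{-k}=((k-1)!!)^2$. Hence (10) equals $(k-1)!!$.

We may thus replace (10) by a sum, with weight 1, over a second perfect matching $\omega_0$ of $Q$. Any such matching has $\prod_{\omega_0}a_e=\prod_Qa_v$. Together, $\omega_0$ and $\omega_1$ cover $Q$ by alternating even cycles, possibly of length two. Setting $C_0=\omega_0\cup B_0$ and $C_1=\omega_1\cup B_1$, we get
$$R(a)=\sum_{(C_0,C_1)}2^{\#\{\text{odd cycles}\}-\ell(C_0)}\prod_{e\in C_0}a_e\prod_{e\in C_1}t_e.\tag{11}$$
The sum runs over all graphs $C_0$ on $V$ and subsets $C_1\subset\omega$ whose disjoint union satisfies three conditions:

- each component has exactly one cycle;
- each even cycle alternates between $C_0$ and $C_1$;
- each link of $C_i$ that is not on an even cycle has color $i$.

There is no overcounting, since $Q$, $\omega_0$ and $\omega_1$ are recovered from the even cycles.

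**(c) A sum over all maps.** For a map $f:V\to V$ and a city $v$, take the smallest $v'$ whose orbit $v',f(v'),f^2(v'),\dots$ contains $v$. Let $\tau_f(v)\in\{0,1\}$ be the parity of the time at which this orbit first reaches $v$.

Orient each graph in (11), with tree links pointing toward the cycle. Give each odd cycle either of its two directions. A loop in $C_1$ counts as having two directions, one for each stub, and a loop in $C_0$ as having one. Give each even cycle the unique direction for which its links in $C_i$ receive numbers of parity $i$ on the route of the smallest city of the component. The number of such orientations is exactly the power of 2 in (11).

Every city $v$ now has one outgoing link, to a city $f(v)$, and this link lies in $C_{\tau_f(v)}$. Conversely, take any map $f$. For each $v$ with $\tau_f(v)=1$, choose a stub at $v$ that $\omega$ pairs with a stub at $f(v)$. These data define exactly one oriented graph of the above kind. No link is used twice, because the two cities on a 2-cycle of $f$ have different values of $\tau_f$.

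Let $w_{vj}$ be the sum of $t_e$ over the stubs at $v$ whose pair $e$ leads to $j$. Then $\sum_jw_{vj}=t_v$, and
$$R(a)=\sum_{f:V\to V}\ \prod_{\tau_f(v)=0}a_va_{f(v)}\prod_{\tau_f(v)=1}w_{vf(v)}.\tag{12}$$

**(d) Evaluation.** For a vector $p$ with positive entries, Dirichlet's integral and the duplication formula give
$$J(p):=\int_{\mathbb R^N}e^{-A^2/2}\prod_va_v^{p_v}\,du=\frac{\prod_v\Gamma(p_v)}{g(\frac12\sum_vp_v)}.$$
Integration by parts in $u_v$ gives
$$\sum_jJ(p+\delta_v+\delta_j)=p_v\,J(p).\tag{13}$$

Reveal $f$ one arrow at a time. Start at the smallest city whose arrow is unknown, follow the arrows until reaching a city whose arrow is already known, and then start again. Along each run the types $\tau_f$ are $0,1,0,\dots$, so the type of a city is known before its arrow is chosen.

To a partly revealed map assign the weight $J(p)\prod w_{vf(v)}$. The product is over the revealed arrows of type 1. The vector $p$ is $(t_v+q_v)_{v\in V}$ plus $\delta_v+\delta_{f(v)}$ for each revealed arrow of type 0. By (12), the integral in (8) is the total weight of the completed maps.

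Suppose it is the turn of $v$. If $v$ has type 1, summing over $f(v)$ multiplies the weight by $t_v$. Suppose instead that $v$ has type 0. The only revealed arrow that can touch $v$ is the one just followed, which has type 1. So $p_v$ still equals $t_v+q_v$, and by (13), summing over $f(v)$ multiplies the weight by $t_v+q_v$.

Each city has exactly one turn. For $q=0$, induction on the number of unrevealed arrows therefore gives
$$\Phi=\frac{J\big((t_v)_{v}\big)\prod_vt_v}{\prod_vb_v!\,\prod_et_e}=\frac1{g(T)}\prod_e\frac1{t_e}\prod_v\frac{\Gamma(1+t_v)}{b_v!}.\tag{14}$$
At $t_e\equiv1$ this says that $\Pr(\omega)=1/g(M)$. Dividing by this probability gives (7). ∎

For $q\ge0$, the same induction bounds $\Phi$ above by (14) with $t_v$ replaced by $t_v+q_v$ and $T$ by $T+\frac12\sum q_v$. Take $b\equiv2$ and $t_e\equiv1$, and sum over $\omega$. For integers $k\ge1$ this yields
$$\langle a_v^{2k}\rangle\le\frac{(2k+2)!}{2}\,\frac{g(N)}{g(N+k)}\le\frac{(2k+2)!}{(2N)^k}.\tag{15}$$

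Let us check the theorem for $N=2$ and $b\equiv2$. The optimum consists of two loops exactly when the shortest link $x_{12}$ exceeds the mean of the shortest loop lengths at the two cities. With $E,E'$ independent exponentials, this has probability $\langle e^{-2\sqrt{EE'}}\rangle=\frac13$. Indeed, one of the three pairings of four stubs gives two loops.

When all $t_e$ equal $1+s$, the right side of (7) does not depend on $\omega$. Thus $L$ is independent of the pairing, and for $b\equiv2$ we obtain (1). Differentiating (1) gives the finite size scaling of this relaxation to all orders. With $\psi=\Gamma'/\Gamma$,
$$\frac{\langle L\rangle}N+\gamma+\ln N=\mu_0+\ln N-\psi(N+\tfrac12)=\mu_0-\frac1{24N^2}+O(N^{-4}),\tag{16}$$
$$\operatorname{Var}L=4N\psi'(2)-N^2\psi'(N+\tfrac12)=\Big(\frac{2\pi^2}3-5\Big)N+O(N^{-1}).\tag{17}$$
Each higher cumulant is $O(N)$, so $L$ is asymptotically Gaussian.

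## 4. Exact solution: bipartite case

Now divide the cities into rows $I$ and columns $K$, and keep only the links joining a row to a column. Suppose that the degrees $b_v\geq1$ sum to $M$ on each side.

**Theorem 2.** *Almost surely the solution of (3) is unique and integral. The induced pairing of row stubs with column stubs is uniform among the $M!$ possibilities, and (7) holds with $g(\cdot)$ replaced by $\Gamma(1+\cdot)$.*

*Proof.* Fix a column $o$, drop its redundant constraint, and set $u_o=0$. Bases are now spanning trees, with determinant $\pm1$. Perturb the degrees by $+\varepsilon$ at each row and by $-\varepsilon$ at each column other than $o$.

To repeat the proof of Lemma 1, we must check that $D_\varepsilon\to-\infty$. Spread the amount $b_ib_j/M$ over several parallel links between row $i$ and column $j$. This gives a feasible $n'$ with a strictly fractional link on every such pair. With $y_e=\chi_e\cdot u-x_e$,
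$$D_0(u)=\sum_en'_ex_e-\sum_e\big[(y_e)_+-n'_ey_e\big].$$
Each bracket is at least $\min(n'_e,1-n'_e)|y_e|$. So $D_0$ decreases at least linearly in $|u|$, and the same holds for $D_\varepsilon$, uniformly for small $\varepsilon$.

Root a basis at $o$, and let $m_v$ be the size of the subtree at $v$. The perturbation changes $n$ on the link from $v$ to its parent by $+\varepsilon m_v$ if $v$ is a row, and by $-\varepsilon m_v$ if $v$ is a column. Hence Lemma 1 holds with $H$ empty, with color 0 on the parent links of rows, and with color 1 on those of columns.

Put $A_I=\sum_Ia_i$ and $A_K=\sum_Ka_j$. Step (a) above, with $q=0$, gives (8) with integration over $\{u_o=0\}$, with $e^{-A_IA_K}$ in place of $e^{-A^2/2}$, and with
$$R(a)=\sum_f\ \prod_{i\in I}a_ia_{f(i)}\prod_{j\in K\setminus o}w_{jf(j)}.$$
Here $f$ ranges over the parent maps of spanning trees rooted at $o$.

Fix the parents of the columns, and merge each row $i$ with its children into a block of weight $\sum_{j:f(j)=i}a_j$. Let $o$ be a block of weight $a_o=1$. The weights total $A_K$. By the weighted Cayley formula, the sum of $\prod_ia_{f(i)}$ over the choices that complete a tree is $a_oA_K^{|I|-1}$, whatever the parents of the columns were. Therefore
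$$R(a)=A_K^{|I|-1}\prod_{i\in I}a_i\prod_{j\in K\setminus o}t_j .$$

Integrating over $u_i$ for a row $i$ gives $\Gamma(1+t_i)A_K^{-1-t_i}$. What remains is the Dirichlet integral
$$\int A_K^{-1-T}\prod_{j\in K\setminus o}a_j^{t_j}\,du_j=\frac{\Gamma(1+t_o)\prod_{j\in K\setminus o}\Gamma(t_j)}{\Gamma(1+T)}.$$
This yields (14) with $\Gamma(1+T)$ in place of $g(T)$, and we conclude as before. ∎

When all degrees are 1, only the shortest link of each pair matters, and we have the ordinary assignment problem. For an $N\times N$ matrix of independent exponentials of mean 1, and $s>-1$,
$$\Big\langle\Big(\min_\sigma\prod_{i=1}^NE_{i\sigma(i)}\Big)^{s}\Big\rangle=\frac{N!\;\Gamma(2+s)^{2N}}{(1+s)^N\,\Gamma(1+N+Ns)},$$
the minimum being over permutations. Since $-\ln E_{ij}$ is a standard Gumbel variable, differentiating at $s=0$ proves (2).

## 5. From the relaxation to tours

How much of this survives when the solution must be a single tour? Return to the symmetric case, with $b\equiv2$ and $N\ge3$. Let $L_{\rm TSP}$ be the optimal tour length for $x_{ij}=\ln E_{ij}$. In the normalization of Percus (1997), this length is
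$$L_x=L_{\rm TSP}+N(\gamma+\ln N).$$

**Theorem 3.**

*(i) We have $\langle|L_{\rm TSP}-L|\rangle=O(\ln^2N)$. Consequently $\langle L_x\rangle=\mu_0N+O(\ln^2N)$, and $(L_x-\mu_0N)/\sqrt N$ converges in law to a centered Gaussian of variance $2\pi^2/3-5$.*

*(ii) For every $s>-1$,*
$$\lim_{N\to\infty}\frac1N\ln\langle e^{sL_x}\rangle=\Lambda(s):=\ln\Gamma(2+2s)-(1+s)\ln(1+s)+(1+\gamma-\ln2)s .$$
*The variables $L_x/N$ satisfy a large deviation principle with speed $N$ and rate function $y\mapsto\sup_{s>-1}[sy-\Lambda(s)]$.*

*(iii) Part (i) also holds for the sharp cutoff $\rho(x)\mathbf 1\{x\le\gamma+\ln N\}$, obtained by replacing $x_{ij}$ with $\ln(1-e^{-E_{ij}})$ in $L_{\rm TSP}$.*

The proof patches cycles together, in the spirit of Karp (1979) and Frieze (2004). The exact solution tells us that there are few cycles to patch. Let $Z(s)=\langle e^{sL}\rangle$, and let $\langle\cdot\rangle_s$ denote the average with the extra weight $e^{sL}/Z(s)$. Let $\kappa$ be the number of cycles of the rounded optimum.

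**Lemma 2.** *For each $z\ge1$ there is a constant $C$ such that $\langle z^{\kappa+c(H)}\rangle_s\le N^C$ for all $s>-1$ and $N\ge3$.*

*Proof.* Since $L$ is independent of $\omega$, the pairing remains uniform under the weighted law. Trace its cycles one link at a time. When $k$ links remain, the next one closes a cycle with probability $1/(2k-1)$, independently of the past. Thus
$$\langle z^\kappa\rangle_s=\prod_{k=1}^N\Big(1+\frac{z-1}{2k-1}\Big)\le(eN)^z.$$

With $t_e\equiv1+s$ and $q=0$, the terms of (8)–(9) are proportional to the weighted probabilities of the shapes. They depend on $H$ only through the summand of (10). Insert $z^{c(H)}$ in that summand and repeat the symmetry argument. Conditionally on $|Q|=k$, the weighted mean of $z^{c(H)}$ is then
$$\frac{[y^k]\big(\frac{1+y}{1-y}\big)^{z/2}}{\binom k{k/2}2^{-k}}\le4(2N)^{z/2}(N+1).$$
For the inequality, evaluate the series, whose coefficients are nonnegative, at $y=1-1/N$. The Cauchy–Schwarz inequality combines the two bounds. ∎

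*Proof of Theorem 3.* In every instance $L\le L_{\rm TSP}$. We first construct an upper bound.

**Patching.** Take $0<\varepsilon<1$ and put $\lambda=-\ln(1-\varepsilon)$. Build the model by superposing two independent copies, with lengths increased by $\lambda$ in the first and by $\ln(1/\varepsilon)$ in the second. The intensities $(1-\varepsilon)e^x$ and $\varepsilon e^x$ add up correctly.

Consider the rounded optimum of the first copy. Write $x_e$ for its link lengths before the increase, and $L'$ for their sum, which has the law of $L$. Delete all virtual links, and one link from each cycle that has no virtual link. The deleted set $\Delta$ has size $r$, with $1\le r\le\kappa+c(H)$. There remain $r$ disjoint paths covering $V$, some possibly single cities. Give each path a direction.

Orient the links of the second copy independently at random. Start with any path. From its last city, take the shortest outgoing link of the second copy to the first city of an unused path. Continue until all paths are used, and then close the tour in the same way.

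Each step examines the outgoing links of a new city. A step with $k$ candidates thus has length $\ln(2E/\varepsilon k)$, with $E$ a fresh exponential variable. The numbers of candidates are $r-1,\dots,1$, and then 1 for the closing step. Hence
$$L_{\rm TSP}\le N\lambda+\ln F,\qquad F=\exp\Big(L'-\sum_{e\in\Delta}x_e\Big)\frac{(2/\varepsilon)^r}{(r-1)!}\prod_{k=1}^rE_k,\tag{18}$$
where the $E_k$ are independent exponentials, independent of the first copy and its rounding.

**Part (i), and part (ii) for $s\le0$.** Take $\varepsilon=1/N$ and put $Y=\max_{e\in\omega}(-x_e)_+$. By (18),
$$L_{\rm TSP}\le L'+X,\qquad X=2+rY+r\ln(2N)+\sum_{k\le r}\ln E_k .$$
Fix $s\in(-1,0]$, put $t=1+s$, and weight the first copy by $e^{sL'}/Z(s)$. Lemma 2 gives $\langle r^2\rangle_s=O(\ln^2N)$.

Next apply (7) with one exponent equal to $t/2$ and the others equal to $t$. Since $(\ln g)'(T)\le\ln(2T+1)$, we get $\langle e^{-tx_e/2}\,|\,\omega\rangle_s=O(N^{t/2})$. So $\langle e^{tY/2}\rangle_s$ is at most polynomial in $N$, and $\langle Y^2\rangle_s=O(\ln^2N)$. It follows that $\langle X\rangle_s=O(\ln^2N)$.

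At $s=0$ this gives $\langle L_{\rm TSP}\rangle\le\langle L\rangle+O(\ln^2N)$. Together with $L\le L_{\rm TSP}$, (16), (17) and the Gaussian limit for $L$, it proves (i). For $-1<s<0$, Jensen's inequality gives
$$Z(s)\ \ge\ \langle e^{sL_{\rm TSP}}\rangle\ \ge\ Z(s)\,e^{s\langle X\rangle_s}\ \ge\ Z(s)\,e^{-O(\ln^2N)}.$$

**Part (ii) for $s>0$.** Now $\langle e^{sL_{\rm TSP}}\rangle\ge Z(s)$. For the other direction keep $\varepsilon$ fixed. Constants below may depend on $s$ and $\varepsilon$.

Given $\omega$, let $S$ be a fixed set of $k$ of its pairs. Apply (7) with $t_e=1$ on $S$ and $t_e=1+s$ elsewhere. Compared with $Z(s)$, at most $k$ link factors and $2k$ city factors change, each by a bounded ratio, and $T$ decreases by $sk$. Therefore
$$\Big\langle\exp\Big[s\Big(L'-\sum_{e\in S}x_e\Big)\Big]\ \Big|\ \omega\Big\rangle\le Z(s)\,(C_1N^s)^k .$$
Sum over the $\binom Nk$ possible values $S$ of $\Delta$, and average over the exponentials in (18). This gives
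$$\langle F^s\,\mathbf 1\{r=k\}\rangle\le Z(s)\,(C_2N/k)^{(1+s)k},\tag{19}$$
where we may take $C_2\ge e$, so that the bound increases with $k\leq N$.

Fix $0<\eta<1$. The terms with $k\le\eta N$ contribute at most $NZ(s)(C_2/\eta)^{(1+s)\eta N}$ to $\langle F^s\rangle$. The other terms contribute at most
$$\langle F^{2s}\rangle^{1/2}\,\Pr(r>\eta N)^{1/2}.$$
By (1), $Z(s)=N^{-sN}e^{O(N)}$. So (19), applied at $2s$, bounds the first factor by $Z(s)e^{O(N)}$. By Lemma 2 with $z$ arbitrarily large, the second factor decays faster than any exponential in $N$. Letting $N\to\infty$, then $\eta\to0$, then $\varepsilon\to0$, we obtain $\langle e^{sL_{\rm TSP}}\rangle\le Z(s)e^{o(N)}$.

Thus $\langle e^{sL_{\rm TSP}}\rangle=Z(s)e^{o(N)}$ for all $s>-1$, and Stirling's formula in (1) gives $\Lambda$. For $s\le-1$ the transform is infinite, as one sees by bounding $L_{\rm TSP}$ by the length of one fixed tour.

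The limit $\Lambda$ is convex, is finite and differentiable on an open interval containing 0, and tends to $+\infty$ at the finite endpoint $-1$ of that interval. It is therefore lower semicontinuous and essentially smooth. Under these conditions the Gärtner–Ellis theorem gives the full large deviation principle, with the Legendre transform of $\Lambda$ as rate function (Dembo & Zeitouni 1998, Theorem 2.3.6).

**Part (iii).** Let $\tilde x_{ij}=\ln(1-e^{-E_{ij}})$, and let $\tilde L_{\rm TSP}$ be the corresponding optimum. Since $\tilde x_{ij}\le x_{ij}$, we have $\tilde L_{\rm TSP}\le L_{\rm TSP}$.

For a lower bound, take the potentials $u$ of Lemma 1. Put $h=\max_va_v^2$ and $u'_v=u_v-\frac12\ln(1+h)$. From $1-e^{-E}\ge E/(1+E)$ we get
$$e^{u_i'+u_j'-\tilde x_{ij}}\le\frac{a_ia_j/E_{ij}+h}{1+h}\le\max\big(1,\,e^{u_i+u_j-x_{ij}}\big).$$
Every tour has degree two at each city. Using this and then (5),
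$$\tilde L_{\rm TSP}\ \ge\ 2\sum_vu'_v-\sum_{i<j}(u'_i+u'_j-\tilde x_{ij})_+\ \ge\ L-N\ln(1+h).$$
Finally, (15) with $k=\lceil\ln N\rceil$ gives
$$\langle h\rangle\le\Big(\sum_v\langle a_v^{2k}\rangle\Big)^{1/k}=O\Big(\frac{\ln^2N}{N}\Big).$$
Hence $\langle|\tilde L_{\rm TSP}-L|\rangle=O(\ln^2N)$. ∎

## 6. Conclusion

The degree-constrained relaxation of the renormalized model, with Poisson parallel links and loops, is exactly solvable at every size. Its rounded optimum is a uniform pairing whose link lengths have the joint transform (7). In the bipartite case no rounding is needed, so the formula solves the combinatorial problem itself. For the TSP with the smooth cutoff, the solution determines the exponential rates of both tails of the optimal length.

We have not obtained an exact finite $N$ law for tours. In particular, Percus (1997) fitted a $1/N$ correction to $\langle L_x\rangle/N$, and our error term $O(\ln^2N)$ is too large to determine it. Equation (16) shows that the relaxation has no correction of that order. Any such term must therefore come from the constraints that the relaxation omits and from the choice of cutoff, and computing it remains open.
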